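\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assm}{Assumption}
\newtheorem{prob}{Problem}
\newtheorem{reform}{Reformulation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\one}{\vec{1}}
\newcommand{\hg}{\hat{\gamma}}
\newcommand{\eps}{\varepsilon}

\title{Chance Constraints of Finite VC Dimension Under Unknown Gaussian Disturbances: The Minimax Sample Size in Arbitrary Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many independent samples of a Gaussian disturbance with unknown mean and covariance are needed to evaluate a chance constraint for all controllers at once. Suppose the failure events form a measurable class of VC dimension $d$. Let $\alpha$ be the violation threshold and $L=\ln(1/\alpha)$. We show that $O\big(\eps^{-2}L^2(dL+\ln(1/\beta))\big)$ samples suffice to estimate every failure probability $V$ within $\eps\max\{V,\alpha\}$, with confidence $1-\beta$. The estimate uses only the sample mean and sample covariance. No convexity is needed, and the bound does not depend on the dimension of the disturbance. It replaces the factor $1/\alpha$ of distribution-free theory by $\ln^2(1/\alpha)$. In the worst case over classes and dimensions, no method improves on it by more than a constant factor. We also show that among linearly filtered i.i.d.\ noises with a bounded density and an exponential moment, only Gaussian noise admits a sample size polylogarithmic in $1/\alpha$.
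\end{abstract}

\section{Introduction}

A safety critical controller may have to fail less than once in a million runs, while its designer holds far fewer than a million disturbance records. The designer must then assume something about the disturbance, most often that it is Gaussian with unknown mean and covariance. Two difficulties remain. A disturbance trajectory can have more coordinates than there are records, so its law cannot be learned. Also, the controller is optimized on the same records that certify it, so a guarantee for each fixed controller is not enough.

Distribution-free methods handle both difficulties, at a cost of order at least $1/\alpha$ samples for violation threshold $\alpha$. The scenario approach covers convex programs \cite{calafiore,campi}, and Vapnik--Chervonenkis (VC) theory covers nonconvex ones \cite{alamo}. For a class of events of VC dimension $d$, empirical frequencies from
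\begin{equation}\label{eq:lls}
O\!\left(\frac{1}{\alpha}\cdot\frac{d\ln(1/\alpha)+\ln(1/\beta)}{\eps^2}\right)
\end{equation}
samples estimate every probability $V$ within $\eps\max\{V,\alpha\}$, with confidence $1-\beta$ \cite{lls,hps}. Scaling the scenarios, constraints or decisions lowers the sample size \cite{nemirovski,choi1,choi2}. Those methods need structure in the constraints, and they are conservative or have asymptotic guarantees.

A second line of work builds constraints from estimated moments \cite{delage,lefkopoulos}. Our starting point is the method of Priore and Oishi \cite{priore} for linear systems with unknown Gaussian noise. It bounds each face of a polytopic target set through the sample mean and sample standard deviation, using unimodality of the standardized Gaussian residual. With $M$ faces it needs at least $4M/(9\alpha)-1$ samples. This leaves open how much the Gaussian assumption can save.

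We answer that question for general constraints by using the whole multivariate law of the residual. The main contribution is a \emph{uniform} concentration inequality, valid for every VC class and every Gaussian law, in which the factor $1/\alpha$ in \eqref{eq:lls} becomes $\ln^2(1/\alpha)$ (Theorem~\ref{thm:main}). We prove a \emph{matching worst-case lower bound} for all methods (Theorem~\ref{thm:lower}). We also prove that the saving characterizes the Gaussian among innovation laws with a bounded density and an exponential moment (Theorem~\ref{thm:only}). The saving concerns data, not computation, and we have not optimized the absolute constants.

The estimator is the classical unbiased estimator of a normal probability \cite{lieberman,ghurye}, and the symmetry behind it also underlies rotation tests \cite{langsrud}. Its concentration for one fixed event is akin to the sampling theorem of Klartag and Regev \cite{klartag}. Bounds for fixed events do not by themselves control an infinite class, because the estimated and true laws can be mutually singular. The new step is a transfer inequality (Theorem~\ref{thm:transfer}), which bounds the supremum over a class by the chance that one of its events contains several independent samples. Its proof counts orthonormal frames in a subset of a sphere. The method of counting, by hypercontractivity and induction on equators, follows \cite{klartag,zakharov,guruswami}.

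Section~\ref{sec:prelim} states the problem. Section~\ref{sec:methods} gives the concentration inequality and the resulting reformulation. Section~\ref{sec:results} compares its sample size with other methods and with lower bounds, and Section~\ref{sec:conclusion} concludes. The theorems are proved in the Appendix.

\section{Preliminary and Problem Setup}\label{sec:prelim}

We write $\one$ for a vector of ones, $\|\cdot\|$ for the Euclidean norm, $x_+=\max\{x,0\}$, and $\triangle$ for symmetric difference. Estimates carry a hat. The letters $C$ and $c$, with or without numerical subscripts, are positive absolute constants. Throughout,
\begin{equation}\label{eq:ranges}
0<\alpha\le\tfrac16,\qquad 0<\eps\le\tfrac12,\qquad 0<\beta\le\tfrac18,\qquad d\in\{1,2,\dots\},\qquad L=\ln(1/\alpha).
\end{equation}

\subsection{Problem Formulation}

Consider a known system with known initial state,
\begin{equation}
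x(k+1)=\phi_k\big(x(k),u(k),w(k)\big),\qquad k=0,\dots,N-1.
\end{equation}
The inputs are determined by a decision $U\in\U\subseteq\R^q$. This may be an open loop sequence or the parameters of a feedback policy. The stacked disturbance $W=(w(0),\dots,w(N-1))\in\R^p$ has law $\gamma=\mathcal N(\mu,\Sigma)$. Both $\mu$ and $\Sigma\succeq0$ are unknown, so any correlation in time is allowed.

Given target sets $\mathcal T(k)$, the failure event of $U$ is
\begin{equation}
A_U=\{W\in\R^p:\ x(k)\notin\mathcal T(k)\text{ for some }1\le k\le N\}.
\end{equation}
Let $\A=\{A_U:U\in\U\}$ and $\U_t=\{U\in\U:\gamma(A_U)\le t\}$. The chance constrained problem is to minimize a cost $J(U)$ over $\U_\alpha$.

\begin{defn}
A class of sets shatters a finite set if it cuts out all of its subsets. The VC dimension is the largest size of a shattered set. A class $\{A_U:U\in\U\}$ is \emph{measurable} if $\U$ and $\{(U,w):w\in A_U\}$ are Borel subsets of Euclidean spaces.
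\end{defn}

Suprema over measurable classes are universally measurable, and we work with completed probability measures.

\begin{assm}\label{assm:samples}
We observe $N_s\ge4$ independent samples $W^{[1]},\dots,W^{[N_s]}$ from $\gamma$. They form the columns of a matrix $\D$.
\end{assm}

\begin{assm}\label{assm:vc}
The class $\A$ is measurable and has VC dimension at most $d$.
\end{assm}

The system enters our theorems only through Assumption~\ref{assm:vc}. We bound $d$ for common problems in Section~\ref{ssec:poly}.

\begin{prob}\label{prob:1}
Under Assumptions~\ref{assm:samples}--\ref{assm:vc}, construct from the samples a set $\hat\U$ such that, for every $\mu$ and $\Sigma$, with probability at least $1-\beta$,
\begin{equation}\label{eq:sandwich}
\U_{(1-\eps)\alpha}\subseteq\hat\U\subseteq\U_\alpha .
\end{equation}
\end{prob}

The second inclusion makes every decision in $\hat\U$ safe, however it is selected. The first limits conservatism. A minimizer of any cost over $\hat\U$ does at least as well as a designer who knows $\gamma$ and uses the threshold $(1-\eps)\alpha$.

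\section{Methods}\label{sec:methods}

We solve Problem~\ref{prob:1} by replacing $\gamma$ with a law determined by the sample statistics.

\subsection{Establishing A Uniform Sample Based Concentration Inequality}

For $s\ge4$, let $\sigma_s$ be the uniform probability measure on the sphere
\begin{equation}
\Theta_s=\{\theta\in\R^s:\ \one^{\top}\theta=1,\ \|\theta\|=1\}.
\end{equation}
For each fixed $\theta\in\Theta_{N_s}$, the vector $\D\theta$ has law exactly $\gamma$. Hence the \emph{residual law}
\begin{equation}\label{eq:resid}
\hg(A)=\sigma_{N_s}\{\theta:\ \D\theta\in A\}
\end{equation}
is an unbiased estimate of $\gamma(A)$.

Let $\hat\mu$ and $\hat\Sigma$ be the sample mean and sample covariance, both with divisor $N_s$. Under $\hg$, a linear functional $g^\top W$ is distributed as $g^\top\hat\mu+(g^\top\hat\Sigma g)^{1/2}z$, where $z$ has density proportional to
\begin{equation}
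\left(1-\frac{z^2}{N_s-1}\right)^{(N_s-4)/2},\qquad |z|\le\sqrt{N_s-1}.
\end{equation}
This is the density in \cite[Lemma~1]{priore}. Since linear functionals determine a law, $\hg$ depends on the data only through $\hat\mu$ and $\hat\Sigma$.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\gamma$ be any Gaussian law on any $\R^p$, and let Assumptions~\ref{assm:samples}--\ref{assm:vc} hold. If
\begin{equation}\label{eq:size}
N_s\ \ge\ C\,L^2\,\frac{dL+\ln(1/\beta)}{\eps^2},
\end{equation}
then, with probability at least $1-\beta$,
\begin{equation}\label{eq:uniform}
|\hg(A)-\gamma(A)|\le\eps\max\{\gamma(A),\alpha\}\qquad\text{for all }A\in\A .
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:main}. To see the difficulty, take $p\ge N_s$ and $\Sigma\succ0$. Then $\hg$ lives on a hyperplane. The class of all hyperplanes consists of $\gamma$-null sets, yet one of them has $\hg(A)=1$. So concentration for fixed events and covering numbers under $\gamma$ cannot alone yield \eqref{eq:uniform}. The next theorem, proved in Appendix~\ref{app:transfer}, brings in the combinatorics of the class.

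\begin{thm}[Transfer inequality]\label{thm:transfer}
There is an absolute constant $C_0\ge8$ with the following property. Let $\ell\ge1$ and $0<\delta\le1$, let $k\ge1$ be an integer, and suppose $N_s\ge C_0k\ell^2/\delta$. Under Assumption~\ref{assm:samples}, every nonempty measurable class $\B$ satisfies
\begin{equation}\label{eq:transfer}
\E\sup_{A\in\B}\Big((1-\delta)\hg(A)-\delta e^{-\ell}\Big)_+^k
\ \le\ \P\big(\text{some }A\in\B\text{ contains }W^{[1]},\dots,W^{[k]}\big).
\end{equation}
\end{thm}

The fitted Gaussian $\mathcal N(\hat\mu,\hat\Sigma)$ cannot replace $\hg$ in Theorem~\ref{thm:main}. Take $\gamma=\mathcal N(0,I_p)$ and $A=\{\|w\|^2>p+p^{3/4}\}$, and let $p\to\infty$ with $N_s$ fixed. Then $\gamma(A)\to0$. A draw from the fitted Gaussian is $\D\theta$ with $\|\theta\|^2\sim(1+\chi^2_{N_s-1})/N_s$, and $\D^\top\D/p\to I$. The fitted probability of $A$ therefore tends to $\P(\chi^2_{N_s-1}>N_s-1)$, which is near $1/2$ for large $N_s$.

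\subsection{General Target Set Constraint}

\begin{reform}\label{reform:1}
Minimize $J(U)$ over
\begin{equation}
\hat\U=\{U\in\U:\ \hg(A_U)\le(1-\eps/2)\alpha\}.
\end{equation}
\end{reform}

\begin{lem}\label{lem:solve}
Under Assumptions~\ref{assm:samples}--\ref{assm:vc}, if \eqref{eq:size} holds with $4C$ in place of $C$, then $\hat\U$ solves Problem~\ref{prob:1}.
\end{lem}
\begin{proof}
With probability at least $1-\beta$, \eqref{eq:uniform} holds with $\eps/2$. On that event, $\gamma(A_U)>\alpha$ implies $\hg(A_U)\ge(1-\eps/2)\gamma(A_U)>(1-\eps/2)\alpha$. Also, $\gamma(A_U)\le(1-\eps)\alpha$ implies $\hg(A_U)\le(1-\eps)\alpha+\eps\alpha/2$.
\end{proof}

Reformulation~\ref{reform:1} uses neither Boole's inequality nor risk allocation. It also gives a guarantee with no confidence parameter, of the kind sought in \cite{priore}. Run it with threshold $(1-\eps)\alpha$ and $\beta=\eps\alpha$. The probability, over both the samples and the future disturbance, that it returns a controller which then fails is at most $(1-\eps)\alpha+\eps\alpha=\alpha$.

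The law $\hg$ is easy to simulate. Draw a standard normal vector in $\R^{N_s}$, subtract the mean of its entries, rescale it to length $\sqrt{1-1/N_s}$, and add $\one/N_s$. The result $\theta$ has law $\sigma_{N_s}$, and $\D\theta$ is a synthetic scenario. Apply \eqref{eq:lls} to $\hg$, conditionally on the data. Under \eqref{eq:size}, the frequencies of that many synthetic scenarios satisfy \eqref{eq:uniform} with $3\eps$, with probability at least $1-2\beta$. A sample average solver can thus be run on synthetic scenarios.

\subsection{Polytopic Target Set Constraint}\label{ssec:poly}

Suppose $W\in A_U$ is a Boolean combination of $M$ polynomial inequalities of degree at most $\nu$ in $(U,W)$. Then the VC dimension is at most $2q\log_2(8e\nu M)$ \cite{goldberg}. For linear dynamics and polytopic target sets with $M$ faces in total, $\nu=1$ in open loop and $\nu=2$ under affine disturbance feedback. Polytopic obstacles add only their faces to $M$, although they make the problem nonconvex. In these cases
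\begin{equation}
N_s=O\!\left(\eps^{-2}L^2\big(qL\ln(2M)+\ln(1/\beta)\big)\right)
\end{equation}
samples suffice.

In the open loop setting of \cite{priore}, success is the event $GW+HU\le h$ for known $G,H,h$. With enough samples, the reformulation is then convex.

\begin{lem}
In this setting, if $\U$ is convex and $N_s\ge\operatorname{rank}G+3$, then $\hat\U$ is convex.
\end{lem}
\begin{proof}
Let $r=\operatorname{rank}G$. Under $\hg$, the vector $GW$ is an affine image of the first $r$ coordinates of a uniform unit vector in $\R^{N_s-1}$. Their density is proportional to $(1-\|z\|^2)^{(N_s-r-3)/2}$ on the unit ball, so it is log concave. Marginals of log concave functions are log concave \cite{prekopa}. Hence $U\mapsto1-\hg(A_U)$ is log concave, and its superlevel sets are convex.
\end{proof}

\section{Results}\label{sec:results}

Our comparisons are analytic. They concern orders of sample size, and we make no claim about the value of $\alpha$ at which one method overtakes another.

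\subsection{Comparison With Sample Based Approaches}

Table~\ref{tab:compare} lists the sample sizes. For fixed $\eps$ and $\beta$, the earlier bounds in the table reach thresholds of order $1/N_s$ at best. Theorem~\ref{thm:main} reaches $\alpha=\exp(-c(N_s/d)^{1/3})$, where here $c$ depends on $\eps$ and $\beta$.

\begin{table}[ht]
\caption{Sample sizes for $q$ decision variables, $M$ faces and VC dimension $d$. The last two rows give both inclusions in \eqref{eq:sandwich}.}
\label{tab:compare}
\centering
\begin{tabular}{llll}
\hline\hline
Method & Disturbance & Constraints & Samples\\ \hline
Priore and Oishi \cite{priore} & Gaussian & polytopic & at least $4M/(9\alpha)-1$\\
Scenario approach \cite{campi} & any & convex & $O(\alpha^{-1}(q+\ln(1/\beta)))$\\
Empirical frequencies \cite{lls} & any & VC class & $O(\eps^{-2}\alpha^{-1}(dL+\ln(1/\beta)))$\\
Proposed & Gaussian & VC class & $O(\eps^{-2}L^{2}(dL+\ln(1/\beta)))$\\ \hline
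\end{tabular}
\end{table}

\subsection{Comparison With The Best Possible Method}

A \emph{feasibility test} is a possibly randomized function of the samples. For every Gaussian $\gamma$, it must answer ``no'' with probability at least $1-\beta$ when $\U_\alpha=\emptyset$. It must answer ``yes'' with probability at least $1-\beta$ when $\U_{(1-\eps)\alpha}\ne\emptyset$. Any solution of Problem~\ref{prob:1} gives such a test, by checking whether $\hat\U$ is empty.

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For all parameters in \eqref{eq:ranges}, there are a dimension $p$ and a finite class $\A$ of VC dimension at most $d$ for which every feasibility test needs
\begin{equation}
N_s\ \ge\ c\,L^2\,\frac{dL+\ln(1/\beta)}{\eps^2}.
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:lower}. Together with Lemma~\ref{lem:solve}, it shows that \eqref{eq:size} is the minimax sample size of Problem~\ref{prob:1}, up to an absolute constant, jointly in $d,\alpha,\eps,\beta$. In particular, the third power of $L$ is necessary. The hard classes are built for the proof, and a particular system may need fewer samples.

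\subsection{Comparison With Non-Gaussian Disturbances}

An unknown Gaussian is an unknown affine image of i.i.d.\ normal innovations. One might hope that knowing some other innovation law would serve as well. It does not, even for one scalar constraint.

\begin{thm}\label{thm:only}
Let $\xi$ be a non-Gaussian real random variable with a bounded density and $\E e^{t|\xi|}<\infty$ for some $t>0$. Consider the scalar disturbances $W=\mu+\sum_{i=1}^n b_i\xi_i$, where the $\xi_i$ are independent copies of $\xi$. The law of $\xi$ is known, and $n,\mu,b$ are unknown. Let $N^*(\alpha)$ be the fewest samples of $W$ with which a test can distinguish $\P(W>0)>\alpha$ from $\P(W>0)\le\alpha/2$, with error probability at most $1/4$ throughout this family. Then, for every $j\ge1$,
\begin{equation}
N^*(\alpha)/\ln^j(1/\alpha)\to\infty\qquad\text{as }\alpha\to0 .
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:only}. For Gaussian $\xi$, Lemma~\ref{lem:solve} gives $N^*(\alpha)=O(L^3)$. So among innovation laws with a bounded density and an exponential moment, polylogarithmic sample size holds exactly for the Gaussian.

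\section{Conclusion}\label{sec:conclusion}

For failure events of VC dimension $d$ and an unknown Gaussian disturbance of any dimension, the sample mean and covariance locate the feasible set of a chance constraint from $O(\eps^{-2}L^2(dL+\ln(1/\beta)))$ samples. This order is optimal in the worst case. The guarantee holds after optimization, covers nonconvex constraints and feedback policies, and allows a singular sample covariance. It relies on exact Gaussianity, and Theorem~\ref{thm:only} shows that knowing another light-tailed innovation law with a bounded density is no substitute.

\appendices

\section{Proof of Theorem \ref{thm:transfer}}\label{app:transfer}

In the appendices we write $s$ for the sample size. Let $\mathcal G_s$ be the group of orthogonal $s\times s$ matrices that fix $\one$. Let $Q$ be Haar distributed on $\mathcal G_s$ and independent of the data, with columns $\theta_1,\dots,\theta_s$. The group acts as the full orthogonal group of $\one^\perp$. So $Q\theta\sim\sigma_s$ for every fixed $\theta\in\Theta_s$, and in particular each $\theta_j\sim\sigma_s$. Write $\D=\mu\one^\top+\Sigma^{1/2}Z$ with $Z$ a standard normal matrix. Since $\one^\top Q=\one^\top$,
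\begin{equation}\label{eq:invariance}
\D Q\ \text{ has the same law as }\ \D .
\end{equation}
We first need two lemmas about the sphere.

\begin{lem}\label{lem:pair}
Let $\ell\ge1$, $a=e^{-\ell}$ and $s\ge\max\{4,\ell^2\}$. If $f:\Theta_s\to[0,1]$ is Borel with mean $b$, then
\begin{equation}
\big|\E f(\theta_1)f(\theta_2)-b^2\big|\le C_1\frac{\ell^2}{s}\,b(b+a).
\end{equation}
\end{lem}

\begin{proof}
The map $\theta\mapsto(\theta-\one/s)/\sqrt{1-1/s}$ identifies $\Theta_s$ with the unit sphere of $\R^{s-1}$. It sends $(\theta_1,\theta_2)$ to a rotation invariant pair with inner product $t=-1/(s-1)$. Expand $f=\sum_{j\ge0}f_j$ in spherical harmonics, with $f_0=b$. The Funk--Hecke formula and Laplace's integral for Gegenbauer polynomials \cite[Ch.~2]{atkinson} give
\begin{equation}
\E f(\theta_1)f(\theta_2)=\sum_{j\ge0}\lambda_j\|f_j\|_2^2,\qquad
\lambda_j=\E\big(t+\mathrm{i}\sqrt{1-t^2}\,\zeta\big)^j .
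\end{equation}
Here $\zeta$ is one coordinate of a uniform unit vector in $\R^{s-2}$. Thus $\lambda_0=1$, $\lambda_1=t$ and $|\lambda_j|\le\E r^j$, where
\begin{equation}
r=\big(t^2+(1-t^2)\zeta^2\big)^{1/2}\le\min\{1,\ |t|+|\zeta|\}.
\end{equation}

Beckner's hypercontractive inequality \cite{beckner} states that $\sum_j\rho^j\|f_j\|_2^2\le\|f\|_{1+\rho}^2$ for $0\le\rho\le1$, on spheres of every dimension. Put $B=b(b+a)$. Since $0\le f\le1$,
\begin{equation}\label{eq:hyper}
\sum_{j\ge0}\rho^j\|f_j\|_2^2\le b^{2/(1+\rho)}\le b\,(b+a)^{1-2\rho/(1+\rho)}\le Be^{2\ell\rho}.
\end{equation}
Taking $\rho=1/\ell$ gives $\|f_1\|_2^2\le e^2\ell B$. Moreover, for all $\rho\in[0,1]$,
\begin{equation}
\sum_{j\ge2}\rho^j\|f_j\|_2^2\le e^2(\ell\rho)^2e^{2\ell\rho}B .
\end{equation}
For $\rho\ge1/\ell$ this is immediate from \eqref{eq:hyper}. For $\rho<1/\ell$, use $\rho^j\le(\ell\rho)^2\ell^{-j}$ and \eqref{eq:hyper} at $1/\ell$. Setting $\rho=r$ and averaging,
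\begin{equation}
\big|\E f(\theta_1)f(\theta_2)-b^2\big|\le e^2B\left(\frac{\ell}{s-1}+\ell^2\,\E\big[r^2e^{2\ell r}\big]\right).
\end{equation}
As $\ell\le\sqrt s$ and $y^2\le e^y$ for $y\ge0$, we have $r^2e^{2\ell r}\le s^{-1}e^{3\sqrt s\,r}$. Finally, $\E e^{y\zeta}\le e^{y^2/(2(s-2))}$ for all real $y$, so $\E e^{3\sqrt s\,r}$ is at most an absolute constant.
\end{proof}

\begin{lem}\label{lem:frame}
Let $C_0=\max\{8,2C_1\}$, $\ell\ge1$, $a=e^{-\ell}$, $0<\delta\le1$, $k\ge1$ and $s\ge C_0k\ell^2/\delta$. If $f:\Theta_s\to[0,1]$ is Borel with mean $b$, then
\begin{equation}
\E\prod_{i=1}^k f(\theta_i)\ \ge\ \big((1-\delta)b-\delta a\big)_+^k .
\end{equation}
\end{lem}

\begin{proof}
Put $\kappa=\delta/k$ and $T(x)=(1-\kappa)x-\kappa a$. The iterates $T^j(x)=(1-\kappa)^j(x+a)-a$ are affine and nondecreasing, and $T^j(x)\le x$ for $x\ge0$. Every integer $s'\in[s-k,s]$ has $s'\ge s/2\ge\max\{4,\ell^2\}$ and $C_1\ell^2/s'\le\kappa$. So on each such $\Theta_{s'}$, Lemma~\ref{lem:pair} gives
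\begin{equation}\label{eq:onestep}
\E f(\theta_1)f(\theta_2)\ge b\,T(b).
\end{equation}

We prove by induction on $j=1,\dots,k$ that every Borel $f:\Theta_{s-k+j}\to[0,1]$ with mean $b$ satisfies
\begin{equation}\label{eq:induct}
\E\prod_{i=1}^jf(\theta_i)\ge\big(T^{j-1}(b)\big)_+^j .
\end{equation}
This is clear if $j=1$ or $b=0$. Otherwise let $s'=s-k+j$, and write a Haar element of $\mathcal G_{s'}$ as $[\theta_1\ R]$. If $Q'$ is an independent Haar element of $\mathcal G_{s'-1}$, then $[\theta_1\ RQ']$ is again Haar distributed. Let $b_R$ be the mean of $\theta'\mapsto f(R\theta')$ on $\Theta_{s'-1}$. Conditioning on $[\theta_1\ R]$ and using the induction hypothesis,
\begin{equation}
\E\prod_{i=1}^jf(\theta_i)\ge\E\big[f(\theta_1)\psi(b_R)\big],\qquad \psi(x)=\big(T^{j-2}(x)\big)_+^{j-1}.
\end{equation}
The same conditioning gives $\E[f(\theta_1)b_R]=\E f(\theta_1)f(\theta_2)$. The function $\psi$ is convex and nondecreasing. Jensen's inequality under the probability density $f(\theta_1)/b$, followed by \eqref{eq:onestep}, yields
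\begin{equation}
\E\big[f(\theta_1)\psi(b_R)\big]\ge b\,\psi(T(b))=b\,\big(T^{j-1}(b)\big)_+^{j-1}.
\end{equation}
Since $b\ge(T^{j-1}(b))_+$, this proves \eqref{eq:induct}. The lemma follows from $(1-\kappa)^{k-1}\ge1-\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Fix the data and $A\in\B$. The indicator of $\{\theta:\D\theta\in A\}$ has mean $\hg(A)$. By Lemma~\ref{lem:frame},
\begin{equation}
\big((1-\delta)\hg(A)-\delta e^{-\ell}\big)_+^k\le
\P\big(\text{some }A'\in\B\text{ contains }\D\theta_1,\dots,\D\theta_k\ \big|\ \D\big).
\end{equation}
The right side does not depend on $A$. Take the supremum over $A$, then the expectation, and use \eqref{eq:invariance}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We use two facts about a class of VC dimension at most $d$. It cuts out at most $(em/d)^d$ subsets of any $m\ge d$ points (Sauer's lemma). For $0<\eta<1$, it contains an $\eta$-net in the pseudometric $\gamma(A\triangle A')$ with at most $e(d+1)(2e/\eta)^d$ members \cite{haussler}.

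The first lemma bounds $\hg$ on all small symmetric differences at once. It combines Theorem~\ref{thm:transfer} with the double sampling argument of \cite{vc}.

\begin{lem}\label{lem:small}
Let $\ell\ge1$, $\eta=e^{-\ell}$ and $\B=\{A\triangle A':A,A'\in\A,\ \gamma(A\triangle A')\le\eta\}$. If $s\ge C_2\ell^2(d\ell+\ln(1/\beta))$, then $\sup_{B\in\B}\hg(B)\le50\eta$ with probability at least $1-\beta/2$.
\end{lem}

\begin{proof}
Let $k=\lceil2d\ln(3e/\eta)+\ln(4/\beta)\rceil$ and $m=\lceil k/\eta\rceil$. Let $P_k$ be the probability that some $B\in\B$ contains $k$ independent samples.

Draw $m$ further samples. If $B$ contains the first $k$, then by Markov's inequality it contains at most $2m\eta$ of the new ones with conditional probability at least $1/2$. So with probability at least $P_k/2$, some $B$ contains the first $k$ samples and at most $k+2m\eta\le3m\eta$ samples in all.

Now fix the $m+k\le3k/\eta$ samples and permute them at random. The class $\B$ cuts out at most $(3ek/(d\eta))^{2d}$ subsets. A given subset of size at most $3m\eta$ covers the first $k$ positions with probability at most $(3\eta)^k$. Using $(k/d)^{2d}\le e^k$,
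\begin{equation}
P_k\le2\,(3e/\eta)^{2d}\,e^k\,(3\eta)^k .
\end{equation}
For $C_2$ large, Theorem~\ref{thm:transfer} applies with $\delta=1/2$. By Markov's inequality and $6/49<e^{-2}$,
\begin{equation}
\P\Big(\sup_{B\in\B}\hg(B)>50\eta\Big)\le\frac{P_k}{(49\eta/2)^k}\le2\,(3e/\eta)^{2d}e^{-k}\le\frac\beta2 .
\end{equation}
\end{proof}

The second lemma handles the members of finite nets.

\begin{lem}\label{lem:single}
Let $A$ be Borel, $\ell\ge1$, $v\ge\max\{\gamma(A),e^{-\ell}\}$ and $0<\tau\le1$. Then
\begin{equation}
\P\big(|\hg(A)-\gamma(A)|>\tau v\big)\le2\exp(-c_0s\tau^2/\ell^2).
\end{equation}
\end{lem}

\begin{proof}
Write $g=\gamma(A)$. For small $c_0$ the claim is trivial unless $s\tau^2\ge8C_0\ell^2$, so assume this.

For the upper tail, apply Theorem~\ref{thm:transfer} to $\{A\}$ with $\delta=\tau/8$ and $k=\lfloor s\delta/(C_0\ell^2)\rfloor\ge1$. The right side of \eqref{eq:transfer} is $g^k$. If $\hg(A)>g+\tau v$, then $(1-\delta)\hg(A)-\delta e^{-\ell}\ge g+\tau v-3\delta v\ge g+\tau v/2$. By Markov's inequality, this has probability at most $(1+\tau/2)^{-k}\le e^{-k\tau/3}$.

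For the lower tail we use Hoeffding's averaging argument \cite[Sec.~5]{hoeffding}. Let $s_0=\lceil4C_0\ell^2\rceil$ and $m=\lfloor s/s_0\rfloor\ge1$. Take $m$ disjoint blocks of $s_0$ columns of $\D Q$, and let $Y_i$ be the estimate \eqref{eq:resid} computed from block $i$. By \eqref{eq:invariance}, the $Y_i$ are i.i.d., nonnegative and have mean $g$. Theorem~\ref{thm:transfer} with $k=2$ and $\delta=1/2$ gives $(\E Y_i^2)^{1/2}\le2g+e^{-\ell}\le3v$.

A point of $\Theta_{s_0}$ padded with zeros lies in $\Theta_s$, and $Q$ maps it to a uniform point. Hence $\E[Y_i\mid\D]=\hg(A)$. For $\lambda\ge0$, Jensen's inequality and the bound $e^{-y}\le1-y+y^2/2$ for $y\ge0$ give
\begin{equation}
\E e^{-\lambda m\hg(A)}\le\big(\E e^{-\lambda Y_1}\big)^m\le\exp\!\big(-m\lambda g+\tfrac92m\lambda^2v^2\big).
\end{equation}
With $\lambda=\tau/(9v)$ we obtain $\P(\hg(A)<g-\tau v)\le e^{-m\tau^2/18}$. Both $k\tau$ and $m\tau^2$ are at least a constant times $s\tau^2/\ell^2$.
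\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eta_j=4^{-j}\alpha$ and $\ell_j=\ln(1/\eta_j)\le(1+2j)L$. Let $n$ be the least integer with $4^{-n}\le\eps/102$, so that $2^n\le21/\sqrt\eps$. For $0\le j\le n$, choose an $\eta_j$-net of $\A$ with at most $e^{C_3d\ell_j}$ members. Let $\pi_jA$ be a net member nearest to $A$. Set $\tau_j=2^j\eps/40\le1$ and $\Gamma=dL+\ln(1/\beta)$.

At level $0$, apply Lemma~\ref{lem:single} to every net member $A'$, with $\ell=L$, $\tau=\tau_0$ and $v=\max\{\gamma(A'),\alpha\}$. At level $j\ge1$, apply it to all sets $\pi_jA\setminus\pi_{j-1}A$ and $\pi_{j-1}A\setminus\pi_jA$, with $\ell=\ell_j$, $\tau=\tau_j$ and $v=\eta_j+\eta_{j-1}=5\eta_j$. By \eqref{eq:size} and a union bound, some estimate at level $j$ fails with probability at most
\begin{equation}
\exp\!\left(C_4(1+2j)\Gamma-\frac{c_0C}{1600}\,\frac{4^j}{(1+2j)^2}\,\Gamma\right)\le e^{-(j+3)\Gamma},
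\end{equation}
provided $C$ is large. Since $\Gamma\ge\max\{1,\ln(1/\beta)\}$, these probabilities sum to at most $\beta/2$. Since $(1+2n)^3\le C_5/\eps^2$, Lemma~\ref{lem:small} also applies with $\eta=\eta_n$ when $C$ is large.

With probability at least $1-\beta$, all these estimates hold. Fix $A\in\A$ and write $\Delta=\hg-\gamma$. As $\gamma(\pi_0A)\le\gamma(A)+\alpha$,
\begin{subequations}
\begin{align}
|\Delta(\pi_0A)|&\le\tfrac{\eps}{20}\max\{\gamma(A),\alpha\},\\
\sum_{j=1}^n|\Delta(\pi_jA)-\Delta(\pi_{j-1}A)|&\le\sum_{j=1}^n10\,\tau_j\eta_j\le\tfrac{\eps}{4}\alpha,\\
|\Delta(A)-\Delta(\pi_nA)|&\le(\hg+\gamma)(A\triangle\pi_nA)\le51\eta_n\le\tfrac{\eps}{2}\alpha .
\end{align}
\end{subequations}
Adding the three lines gives \eqref{eq:uniform}.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $\gamma_0=\mathcal N(0,I)$. For $\tau>0$ and a unit vector $v$, let $\gamma_v=\mathcal N(0,(I+\tau vv^\top)^{-1})$. Its density with respect to $\gamma_0$ is
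\begin{equation}
\Lambda_v(w)=\sqrt{1+\tau}\,\exp\!\big(-\tau(v^\top w)^2/2\big).
\end{equation}
We will construct sets $A_v$, indexed by a finite set $\mathcal V$ of unit vectors, such that
\begin{equation}\label{eq:hard}
\gamma_0(A_v)=(1+\tfrac14\eps)\alpha,\qquad \gamma_v(A_v)\le(1-\tfrac54\eps)\gamma_0(A_v).
\end{equation}
The following lemma is the standard second moment method for testing against a mixture.

\begin{lem}\label{lem:test}
Suppose \eqref{eq:hard} holds and a feasibility test for $\{A_v\}$ uses $s$ samples. Then $s\tau^2\ge\ln(1/\beta)$. If $\mathcal V=\{\pm m^{-1/2}\}^m$, then also $s\tau^2\ge3m/4$. If $\mathcal V$ consists of $K$ orthonormal vectors, then also $s\tau^2\ge2\ln K$.
\end{lem}

\begin{proof}
Under $\gamma_0$, every $A_v$ has probability above $\alpha$. Under $\gamma_v$, the set $A_v$ has probability at most $(1-\eps)\alpha$. So the test separates $\gamma_0$ from each $\gamma_v$ with both errors at most $\beta$.

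The two errors of any test sum to at least $\frac12e^{-\mathrm{KL}}$ \cite[Ch.~2]{tsybakov}. Here $\mathrm{KL}(\gamma_0^{\otimes s}\|\gamma_v^{\otimes s})=\frac s2(\tau-\ln(1+\tau))\le s\tau^2/4$. Hence $s\tau^2\ge4\ln(1/(4\beta))\ge\ln(1/\beta)$.

Next, the total variation distance between $\gamma_0^{\otimes s}$ and the uniform mixture of the $\gamma_v^{\otimes s}$ is at least $3/4$. By Cauchy--Schwarz, the likelihood ratio of the mixture has second moment at least $1+4(3/4)^2>2$. With $\rho=v^\top v'$, a Gaussian integral gives
\begin{equation}
\int\Lambda_v\Lambda_{v'}\,d\gamma_0=\frac{1+\tau}{\sqrt{(1+\tau)^2-\tau^2\rho^2}}\le\sqrt{1+\tau^2\rho^2}\le e^{\tau^2\rho^2/2}.
\end{equation}
Thus $\E e^{s\tau^2\rho^2/2}\ge2$ for independent uniform $v,v'\in\mathcal V$. For the cube, $\rho$ is an average of $m$ independent signs, so this expectation is at most $(1-s\tau^2/m)^{-1/2}$ when $s\tau^2<m$. For $K$ orthonormal vectors it is at most $1+e^{s\tau^2/2}/K$. The claims follow.
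\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\alpha_0$ be a sufficiently small absolute constant, and let $\bar\Phi$ be the standard normal tail. The function $\bar\Phi(t)e^{t^2/2}$ decreases. So for $t>0$ and $\tau=4\eps/t^2$,
\begin{equation}\label{eq:mills}
\bar\Phi\big(t\sqrt{1+\tau}\big)/\bar\Phi(t)\le e^{-2\eps}\le1-\tfrac54\eps .
\end{equation}

\emph{Case 1: $\alpha>\alpha_0$.} Take $\mathcal V=\{\pm d^{-1/2}\}^d$ and $A_v=\{v^\top w\ge t\}$, where $\bar\Phi(t)=(1+\eps/4)\alpha$. Then $t>0.8$. There are $2^d$ sets, so the VC dimension is at most $d$. By \eqref{eq:mills}, \eqref{eq:hard} holds with $\tau\le7\eps$. Since $L$ is bounded, Lemma~\ref{lem:test} gives the claim.

\emph{Case 2: $\alpha\le\alpha_0$ and $d<400$.} Let $K=\lfloor1/(10\alpha)\rfloor$, and let $\mathcal V$ be the standard basis of $\R^K$. Take
\begin{equation}
A_{e_i}=\{w:\ w_i\ge t,\ w_j<t\text{ for all }j\ne i\}.
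\end{equation}
These sets are disjoint, so the VC dimension is at most one. By continuity there is $t$ with $\bar\Phi(t)\le2\alpha$ and $\bar\Phi(t)(1-\bar\Phi(t))^{K-1}=(1+\eps/4)\alpha$. For small $\alpha_0$, we have $t\ge\sqrt L$ and $\ln K\ge L/2$. By \eqref{eq:mills}, \eqref{eq:hard} holds with $\tau\le4\eps/L$, and Lemma~\ref{lem:test} gives the claim.

\emph{Case 3: $\alpha\le\alpha_0$ and $d\ge400$.} We start from half-spaces in dimension of order $dL$, and thin them at random until the VC dimension is below $d$. Sparse random set systems are used similarly for $\eps$-nets in \cite{kpw}. Set
\begin{equation}
n=\lfloor d/20\rfloor,\qquad h=\lfloor L/9\rfloor,\qquad m=nh,\qquad t=\sqrt h/2,\qquad \tau=32\eps/t^2 .
\end{equation}
For small $\alpha_0$, we have $t\ge8$ and $m\ge2L$. For $v\in\mathcal V=\{\pm m^{-1/2}\}^m$, let $H_v=\{x\in\{\pm1\}^m:v^\top x\ge t\}$. By the Paley--Zygmund inequality and symmetry, a sum of $n$ random signs is at least $\sqrt n/2$ with probability at least $3/32$. Applying this to $h$ blocks gives $|H_v|\ge(3/32)^h2^m\ge\alpha^{1/3}2^m$.

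Form $B_v$ by keeping each $x\in H_v$ with probability $\alpha^{1/3}$, independently over all pairs $(v,x)$. Then $\E|B_v|\ge\alpha^{2/3}2^m\ge e^{m/3}$. By Chernoff's bound, some $|B_v|$ falls below half its mean with probability at most $2^m\exp(-e^{m/3}/8)<1/2$. The probability that some $n$ distinct points all lie in $B_v$ for $n$ distinct indices $v$ is at most
\begin{equation}
2^{2mn}\alpha^{n^2/3}\le\exp\!\Big(n^2L\big(\tfrac{2\ln2}{9}-\tfrac13\big)\Big)<\tfrac12 .
\end{equation}
Fix an outcome that avoids both events. Then $|B_v|\ge2\alpha2^m$ for every $v$. Also, $\{B_v\}$ shatters no $2n$ points, since the first $n$ of them would lie in $2^n\ge n$ distinct sets.

Work in $\R^{m+1}$, padding each $v$ with a zero, which does not affect Lemma~\ref{lem:test}. Define
\begin{equation}
A_v=\{w:\ (\operatorname{sgn}w_1,\dots,\operatorname{sgn}w_m)\in B_v,\ \ w_{m+1}\le y_v\},
\end{equation}
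with $y_v$ chosen so that $\gamma_0(A_v)=(1+\eps/4)\alpha$. By Sauer's lemma, this class cuts out at most $(20n+1)(10e)^{2n}<2^{20n}$ subsets of any $20n$ points. Its VC dimension is therefore below $d$.

It remains to check the second part of \eqref{eq:hard}. Under $\gamma_0$, condition on a sign pattern $x\in B_v$. Then $v^\top w$ has mean $\sqrt{2/\pi}\,v^\top x\ge0.79t$ and variance $1-2/\pi$. Since $t\ge8$, Chebyshev's inequality gives $v^\top w\ge t/2$ with probability at least $0.9$. Hence
\begin{equation}
\E[\Lambda_v\mid x]\le\sqrt{1+\tau}\,\big(0.1+0.9e^{-4\eps}\big)\le(1+\tfrac14\eps)(1-\tfrac32\eps)\le1-\tfrac54\eps .
\end{equation}
The coordinate $w_{m+1}$ is independent of $x$ and $\Lambda_v$, so \eqref{eq:hard} holds. Here $\tau=128\eps/h$ is of order $\eps/L$, and $m$ is of order $dL$. Lemma~\ref{lem:test} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:only}}\label{app:only}

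We use three classical results. The first is also used with cumulants of linear forms in \cite{chen}, for a different testing problem.
\begin{enumerate}
\item \emph{Marcinkiewicz's theorem} \cite{lukacs}. If a characteristic function is the exponential of a polynomial, that polynomial has degree at most two.
\item \emph{The local Edgeworth expansion} \cite[Thm.~19.2]{bhattacharya}. Let $X$ be centered, with a bounded density and a finite moment of integer order $r\ge3$. The density of the standardized sum of $m$ independent copies is $\sum_{j=0}^{r-2}m^{-j/2}g_j(y)+o(m^{-(r-2)/2})/(1+|y|^r)$, uniformly in $y$. Each $g_j$ is a polynomial times the normal density, and depends only on the cumulants of $X$ up to order $j+2$.
\item \emph{Cram\'er's theorem} \cite{dembo}. Let $X$ be centered and nondegenerate, with $\Psi(t)=\ln\E e^{tX}$ finite near zero. Let $S_m$ be a sum of $m$ independent copies. For all small $y>0$, $m^{-1}\ln\P(S_m>my)\to-I(y)$, where $I(y)=\sup_t(ty-\Psi(t))>0$.
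\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:only}]
We may assume $\E\xi=0$. The characteristic function of $\xi$ is analytic in a strip around the real axis. If only finitely many cumulants $\kappa_r$ of $\xi$ were nonzero, it would be the exponential of a polynomial, and $\xi$ would be Gaussian. So $\kappa_r\ne0$ for arbitrarily large $r$. Fix such an $r\ge3$.

Let $b_i=i$ for $1\le i\le r$. Let $\tilde b_1,\dots,\tilde b_r$ be the roots of $\prod_{i=1}^r(z-i)-\eta$, where $\eta\ne0$ is small enough that they are real. By Newton's identities, the power sums of $b$ and $\tilde b$ agree at orders $1,\dots,r-1$ and differ at order $r$. Set $X=\sum_ib_i\xi_i$ and $\tilde X=\sum_i\tilde b_i\xi_i$. The $j$th cumulant of $X$ is $\kappa_j\sum_ib_i^j$. Hence the cumulants of $X$ and $\tilde X$ agree below order $r$ and differ at order $r$.

Let $S_m$ and $\tilde S_m$ be sums of $m$ independent copies of $X$ and $\tilde X$. Both $X$ and $\tilde X$ have bounded densities and the same variance. Their Edgeworth terms agree for $j\le r-3$, so
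\begin{equation}\label{eq:tv}
\mathrm{TV}(S_m,\tilde S_m)=O\big(m^{-(r-2)/2}\big),
\end{equation}
with a constant depending on $\xi$ and $r$.

The difference of their cumulant generating functions has a nonzero leading term of order $t^r$. After exchanging $X$ and $\tilde X$ if necessary, $\tilde\Psi<\Psi$ on some interval $(0,t_0]$. For small $y>0$, the supremum defining $I(y)$ is attained in this interval, so $\tilde I(y)>I(y)$. Fix such a $y$ and a number $\lambda$ with $I(y)<\lambda<\tilde I(y)$. Put $m=\lfloor L/\lambda\rfloor$. For all small $\alpha$, Cram\'er's theorem gives
\begin{equation}
\P(S_m-my>0)>\alpha,\qquad \P(\tilde S_m-my>0)\le\alpha/2 .
\end{equation}
Both $S_m-my$ and $\tilde S_m-my$ belong to the family in the theorem. A test that separates them from $s$ samples, with errors at most $1/4$, requires $s\,\mathrm{TV}(S_m,\tilde S_m)\ge1/2$. By \eqref{eq:tv}, $\liminf_{\alpha\to0}N^*(\alpha)/L^{(r-2)/2}>0$. Since $r$ can be arbitrarily large, the theorem follows.
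\end{proof}

\end{document}
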